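# Tight Cell-Probe Bounds for Online Scheduling of Interleaving Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In miniKanren, choosing the next goal can cost far more than running it: when the reference semantics is followed literally, scheduling $d$ steps may take time $\Theta(d^2)$. We determine how much of this cost is forced by the search order itself. We consider online schedulers, which treat goals as opaque and must select them in exactly the order of the reference semantics. In the cell-probe model with words of $\Theta(\log d)$ bits, the optimal amortized cost per step, in the worst case over runs, is $\Theta(\sqrt{\log d/\log\log d})$. On a word RAM, amortized time $O(\sqrt{\log d})$ suffices. The upper bounds are deterministic and hold for every prefix of every run. The lower bound holds for terminating goals over two fixed relations, and it also covers randomized schedulers that never err.

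## 1 Introduction

The relational language miniKanren [3] owes its completeness to *interleaving search* [4], in which the two branches of a disjunction take turns. Rozplokhas and Boulytchev [1] discovered that organizing these turns can dominate the running time. They distinguish the number $d$ of semantic steps from the *scheduling factor* $t$, which also counts the descent from the root of the search state to the active goal at every step. Three of their examples follow. Bold arguments are ground, and $|\cdot|$ is the length of a list or the value of a numeral.

| goal | order of $d$ | order of $t$ |
|---|---|---|
| $\mathtt{append}^o\ \mathbf a\ \mathbf b\ ab$ (recursive call not last) | $\lvert\mathbf a\rvert$ | $\lvert\mathbf a\rvert^2$ |
| $\mathtt{revers}^o\ \mathbf a\ r$ | $\lvert\mathbf a\rvert^2$ | $\lvert\mathbf a\rvert^3$ |
| $\mathtt{mult}^o\ \mathbf n\ \mathbf m\ r$ | $\lvert\mathbf n\rvert\lvert\mathbf m\rvert$ | $\lvert\mathbf n\rvert^2\lvert\mathbf m\rvert$ |

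The factor $t$ describes one way of implementing the search. This leaves a basic question open: is the penalty a property of interleaving search, or only of its implementation?

A queue of goals does not answer it, because a queue changes the order. If $A$, $B$ and $C$ are three looping goals, then $(A\oplus B)\oplus C$ runs them as $ACBC\dots$, while $A\oplus(B\oplus C)$ runs them as $ABAC\dots$. Moreover, one failure can double the speed of an arbitrarily large part of the state, and one success can halve it. The order matters to programmers, since it decides which answers a query returns first.

We answer the question for *online* schedulers, which learn what a goal does only by having it run. This matches an embedded language whose goals are closures of the host language. For a run of $d$ steps and words of $\Theta(\log d)$ bits, the total scheduling cost is as follows.

| | total cost |
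|---|---|
| literal implementation, worst case [1] | $\Theta(d^2)$ |
| mutable records and pointers (Corollary 3.3) | $O(d\log d)$ |
| word RAM (Theorem 4.3) | $O(d\sqrt{\log d})$ |
| cell probes, upper bound (Theorem 4.3) | $O(d\sqrt{\log d/\log\log d})$ |
| cell probes, worst-case lower bound (Theorem 5.3) | $\Omega(d\sqrt{\log d/\log\log d})$ |

So the polynomial penalties can be removed from all programs at once, without reordering a single step. The upper bounds need none of the restrictions used in [1]: normal form, termination, and groundness and uniqueness of answers. They also apply to a search that is stopped at its first answer. On the other hand, no online scheduler achieves constant amortized cost.

Section 2 fixes the semantics and the cost models. Section 3 reduces scheduling to a problem on binary trees, Section 4 solves that problem, and Section 5 gives the lower bound. Its proof samples memory cells from many time scales at once. The scope of the results is discussed in Section 7. All proofs are in Appendix A.

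## 2 Background: Semantics and Cost Models

We use the reference semantics of [2], in the form given in [1]. A goal is a unification, a conjunction, a disjunction, a $\mathbf{fresh}$ binder, or a call of a relation. An environment $e$ consists of a substitution and a counter of variables. Non-terminal states are

$$s ::= \langle g,e\rangle \mid s\oplus s\mid s\otimes g,$$

and $\Diamond$ is the terminal state. A leaf $\langle g,e\rangle$ is a *task*. Each transition is labelled by an environment (an *answer*) or by $\circ$.

A unification task moves to $\Diamond$. Its label is the updated environment on success and $\circ$ on failure. All other tasks move with label $\circ$:

- a $\mathbf{fresh}$ binder or a call becomes a task for the instantiated body;
- $\langle g_1\vee g_2,e\rangle$ becomes $\langle g_1,e\rangle\oplus\langle g_2,e\rangle$;
- $\langle g_1\wedge g_2,e\rangle$ becomes $\langle g_1,e\rangle\otimes g_2$.

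Composite states obey the following rules, where $s'\neq\Diamond$.

| if | then |
|---|---|
| $s\xrightarrow{l}\Diamond$ | $s\oplus s_2\xrightarrow{l}s_2$ |
| $s\xrightarrow{l}s'$ | $s\oplus s_2\xrightarrow{l}s_2\oplus s'$ |
| $s\xrightarrow{\circ}\Diamond$ | $s\otimes g\xrightarrow{\circ}\Diamond$ |
| $s\xrightarrow{e}\Diamond$ | $s\otimes g\xrightarrow{\circ}\langle g,e\rangle$ |
| $s\xrightarrow{\circ}s'$ | $s\otimes g\xrightarrow{\circ}s'\otimes g$ |
| $s\xrightarrow{e}s'$ | $s\otimes g\xrightarrow{\circ}\langle g,e\rangle\oplus(s'\otimes g)$ |

A *run* starts from a single task, and its steps are numbered from 1. Every step executes the leftmost task of the state.

To separate scheduling from unification, we split an implementation into two parts. The *evaluator* stores the tasks and refers to them by one-word *handles* of its own choice. The *scheduler* sees only handles.

**Definition 2.1.** An *online scheduler* is given the handle of the initial task. At every step it must output the handle of the leftmost task. The evaluator then executes that task and sends one of five replies:

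- $\mathsf{next}(p)$, for a $\mathbf{fresh}$ binder or a call;
- $\mathsf{or}(p_1,p_2)$, for a disjunction;
- $\mathsf{and}(p)$, for a conjunction;
- $\mathsf{fail}$, for a failed unification;
- $\mathsf{succ}(p)$, for a successful unification.

The arguments are the handles of the new tasks. In $\mathsf{succ}(p)$ the new task is $\langle g,e\rangle$, where $e$ is the answer and $g$ is the goal of the nearest $\otimes$-ancestor. If there is no such ancestor, $e$ is an answer of the run and $p$ is ignored.

The evaluator finds this $g$ in constant time by keeping, with each task, a shared linked list of its pending conjuncts. It never needs the shape of the state.

We use two standard cost models, both with words of $w=\Theta(\log d)$ bits. On the *word RAM*, each memory access and each arithmetic or bitwise operation costs one unit. In the *cell-probe model* [23], only accesses to the $2^w$ memory cells are counted. A probe reads one cell and may overwrite it. Computation within a step is free, but between steps the scheduler keeps only its memory and the step number. A cell-probe lower bound is also a word-RAM lower bound. Logarithms are binary.

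## 3 Scheduling via Toggle Trees

A *toggle tree* is a binary tree in which every inner node has two children and a *toggle* pointing to one of them. It supports three operations.

- **Walk** follows the toggles from the root, flips each toggle it uses, and returns the leaf it reaches.
- **Graft**$(v)$ applies to a node $v$ on the path of the last walk. It puts a new inner node in the place of $v$. The children of this node are $v$ and a new leaf, and its toggle points to the new leaf.
- **Delete** removes the leaf returned by the last walk, together with its parent. The sibling takes the place of the parent.

A *step* on a toggle tree is a Walk, followed by at most one Graft and then at most one Delete. A state determines a toggle tree: contract its $\otimes$-nodes, and let the toggle of each $\oplus$-node point to its left operand.

**Lemma 3.1.** *An online scheduler can perform each semantic step by one step on the toggle tree of the state and $O(1)$ further pointer operations.*

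The only difficulty is to find where an answer spawns a new task. One pointer per $\otimes$-node is enough for that.

A single walk can be very long, but long walks cannot be frequent.

**Lemma 3.2.** *Suppose a toggle tree starts with $n_0$ leaves and never has more than $n\ge2$ leaves. Then the walks of its first $x$ steps visit $O(n_0+x\log n)$ nodes in total.*

The reason is the same as for skew heaps [12]: after sending a walk to its larger subtree, a node sends the next one to its smaller subtree. The two lemmas give a simple scheduler.

**Corollary 3.3.** *The first $d$ steps of any run whose states have at most $n\geq 2$ tasks can be scheduled online in time $O(d\log n)$, using only mutable records and pointers.*

## 4 Upper Bounds via Buffering

To go below $\log n$, a scheduler must avoid touching most of the nodes on a walk. We let nodes compute the destinations of their next few walks in advance, and we pack several destinations into one word. This requires short names for destinations and a cheap way to retract predictions when the tree changes.

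The run is divided into *phases*. A phase that starts with a tree of $m$ nodes lasts $m$ steps, so its tree never has more than $3m$ nodes. Phases with $m$ below a suitable constant use the direct implementation. For the others, put $h=1$ on the word RAM and $h=\lceil\frac18\log\log m\rceil$ in the cell-probe model. Let

$$k=\lceil\sqrt{h\log m}\,\rceil,\qquad K=\Big\lfloor\frac{\log m}{4(k+3)}\Big\rfloor,\qquad f=\sqrt{\frac{\log m}{h}}.$$

We aim at amortized cost $O(f)$ per step. Note that $K=\Theta(f)$.

The building block is a *gated tree*: a rooted tree of fixed shape with $M\le3\cdot2^k$ nodes. Each node has a toggle and two outgoing edges. An edge either leads to a child or dangles. Each edge is *open* or *closed*, and dangling edges are always closed. There are two operations.

- **Route**$(v)$ applies if $v$ is the root or the edge into $v$ is closed. It sends a token from $v$ along the toggles, flipping them, until the token takes a closed edge. It returns this edge, the *exit* of the token.
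- **Gate**$(e)$ opens or closes a non-dangling edge $e$. It applies only if all toggles on the path from the root through $e$ point away from that path.

**Lemma 4.1.** *Consider $\rho$ Route operations whose tokens visit $\Lambda$ nodes in total, mixed with $\chi$ Gate operations. Together with initialization and a final readout of all toggles, they can be performed at cost*

$$O\Big(\rho+\frac{\Lambda}{hK}+\chi\,2^h\log(2K)+2^hM\Big).$$

The precondition of Gate is what interleaving provides. The state changes only on the path just walked, and an ancestor $j$ edges above the change will not send a token there again for $2^j$ visits. So only a few nearby ancestors have predictions to retract.

Next we cover most of each walk by gated trees. Define thresholds by $\theta_0=1$, $\theta_1=256\cdot4^h$, and

$$B_i=\min\{\lfloor\theta_i^{1/4}\rfloor,2^k\},\qquad\theta_{i+1}=B_i\theta_i\qquad(i\ge1).$$

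Every node of the toggle tree has a *level*. A *zone* is a maximal connected set of nodes of equal level. To *rebuild* a subtree, we discard its zones and give each of its nodes the level $i$ for which the number of nodes in its own subtree lies in $[\theta_i,\theta_{i+1})$. Levels are maintained as follows.

1. A phase begins by rebuilding the whole tree.
2. In Graft$(v)$, the new inner node gets the level of $v$ and joins its zone. The new leaf gets level 0.
3. Each zone counts the walks that have passed through it since its creation. A zone of level $i$ *expires* when the count reaches $\theta_{i+1}$.
4. At the end of a step, if some zones have expired, we rebuild the subtree at the root of the highest one. If the root of this subtree now has the level of its parent, its nodes of that level join the parent's zone, which keeps its count.

A node is *fast* if its level is positive and both its children have that same level. All other nodes are *slow*.

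**Lemma 4.2.** *During a phase:*

1. *levels never increase along a downward path, and there are $O(f)$ levels;*
2. *the rebuilt subtrees have $O(mf)$ nodes in total;*
3. *a zone of level $i\ge1$ never has more than $3B_i$ fast nodes;*
4. *the walks make $O(mf)$ visits to slow nodes in total.*

Informally, a slow node of positive level sends at least every second walk to a lower level, so such nodes can be visited one by one. The fast nodes of a zone are few enough to form one gated tree, with a gate closed wherever slow nodes intervene.

**Theorem 4.3.** *Consider the first $d$ steps of any run, and let $n\ge4$ bound the number of tasks in its states. There are deterministic online schedulers that perform these steps*

1. *in time $O(d\sqrt{\log n})$ on a word RAM;*
2. *with $O(d\sqrt{\log n/\log\log n})$ probes in the cell-probe model.*

One can always take $n=d+3$. So whenever $d$ is known, for instance from the analysis in [1], the scheduling time is known within a factor $O(\sqrt{\log d})$.

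## 5 Lower Bound via Cell Sampling

The hard goals use two relations:

$$
\begin{aligned}
\mathtt{wait}&=\lambda y.\ \mathbf{fresh}\ z.\ (y\equiv S(z))\wedge\mathtt{wait}(z),\\
\mathtt{gen}&=\lambda l\,y.\ \mathbf{fresh}\ a\,t\,z.\ (l\equiv \mathit{Cons}(a,t))\wedge\big((y\equiv a)\vee\mathtt{gen}(t,y)\big).
\end{aligned}
$$

Several variables after $\mathbf{fresh}$ abbreviate nested binders, each taking one step. Write $\underline q$ for the numeral $S^q(O)$. The call $\mathtt{wait}(\underline q)$ fails after exactly $4(q+1)$ steps. For a ground list $l$ and an unbound $y$, the call $\mathtt{gen}(l,y)$ delivers the $j$-th element of $l$ at its step $8j$. The unused variable in $\mathtt{gen}$ makes this period a power of two.

Let $\ell$ be a large power of two, and put

$$r=\ell^4,\qquad F=64\ell^5,\qquad R=F+4r,$$

$$A=\{i: 8r\le i<F-4r,\ \ F/8\text{ does not divide }i\}.$$

A *site* of depth $c\le\ell$ is a word $u\in A^c$. For $c<\ell$ let $J_c=2R^{\ell-c-1}$. For each site $u$ of depth $c<\ell$, choose *offsets* $x(u,1),\dots,x(u,J_c)$ uniformly from $\{0,\dots,r-1\}$, with all choices independent. Put $x(u,0)=0$. Let $l_u$ be the list of numerals for the numbers

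$$r+x(u,j)-x(u,j-1)-1\qquad(j=1,\dots,J_c).$$

Each site has a closed goal $G_u$. At depth $\ell$ it is $\mathtt{wait}(\underline2)$. At depth $c<\ell$ it is

$$G_u=\mathbf{fresh}\ y\,z_1\dots z_{4r-2}.\ \ T_u(1,0)\wedge\mathtt{wait}(y).$$

Here, for $q$ a power of two and $0\le i<q$,

$$
T_u(q,i)=\begin{cases}
\mathtt{gen}(l_u,y)&\text{if }(q,i)=(F/8,0),\\
T_u(2q,i)\vee T_u(2q,i+q)&\text{for all other }(q,i)\text{ with }q<F,\\
G_{ui}&\text{if }q=F,\ i\in A,\\
\mathtt{wait}(\underline{J_c})&\text{if }q=F,\ i\notin A.
\end{cases}
$$

The hard goal $G$ is the goal of the empty word.

The disjunction $T_u(1,0)$ serves its leaves cyclically. Once per cycle its generator produces an answer, which starts a call of $\mathtt{wait}$ above the whole disjunction. We call this call a *delay*. It takes some turns away from the disjunction and so shifts the cycle.

**Lemma 5.1.** *For every choice of offsets, $G$ has size $O(R^\ell)$ and terminates after at least $2R^\ell$ and at most $O(R^\ell)$ steps. For a site $u$ of depth $c<\ell$, $i\in A$ and $1\le j<J_c$, the $j$-th step of $G_{ui}$ is the step of $G_u$ with number*

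$$jR+4r+4x(u,j)+i\ \in\ [jR,(j+1)R).$$

So the run behaves like an odometer in base $R$. Digit $c$ of the step number selects a child of the current site of depth $c$, after a random shift that is renewed every $R^{c+1}$ steps.

Fix a deterministic scheduler. Suppose a cell is probed at step $\tau$ and its previous probe was at step $\tau'<\tau$. The *age* of the probe is the highest position at which the base-$R$ expansions of $\tau$ and $\tau'$ differ, counting from 0. Let $\mu R^\ell$ be the expected number of probes in steps $[R^\ell,2R^\ell)$, and let $\mu_cR^\ell$ be the expected number of those with age $c$. Put $\beta=\log r$ and $\gamma=\lceil\sqrt\ell\,\rceil$.

In the next lemma, the handle of a task is its *label*. The label records the deepest site the task belongs to, its role there, and the number of steps made so far in that role. A role is the opening sequence of binders and the conjunction, a position $(q,i)$, or the $j$-th delay. Labels have $O(\ell\log\ell)$ bits.

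**Lemma 5.2.** *Let $w=\Theta(\ell\log\ell)$, let $\ell$ be large, and suppose $\mu\le w$. Then for every $s$ with $0\le s<\ell-\gamma$,*

$$\frac{w}{\gamma\beta}\,\mu_s+\sum_{c=s+1}^{s+\gamma}\mu_c\ \ge\ \frac1{128}.$$

Informally, a step needs $\gamma\beta$ bits about the offsets at depths $s+1,\dots,s+\gamma$. The scheduler can fetch them from old cells. Those cells were written before it was known which walks would be close in time, so this costs about one probe per step. Alternatively it can copy the bits into more recent cells, neatly packed, at a price of $\gamma\beta/w$ probes per step at this one scale. The lemma says that no encoding does substantially better than these two strategies.

**Theorem 5.3.** *For infinitely many $d$ there is a distribution on closed goals over $\mathtt{wait}$ and $\mathtt{gen}$, each of size $O(d)$ and terminating after $\Theta(d)$ steps, on which every online scheduler with $\Theta(\log d)$-bit words makes*

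$$\Omega\big(d\sqrt{\log d/\log\log d}\,\big)$$

*probes in expectation. This holds for randomized schedulers that are always correct, and it holds when handles are just the serial numbers of the tasks.*

## 6 Related Work

The closest work is that of Rozplokhas and Boulytchev [1]. They identified scheduling as a separate cost and gave a symbolic method for estimating it for a given program under the standard implementation. We optimize over implementations instead. We know of no earlier sublinear amortized bound per step for the reference order on all programs, and of no earlier lower bound for arbitrary schedulers.

Van der Ploeg and Kiselyov [5] remove the quadratic cost of left-nested appends and binds by storing them in efficient sequences. That technique relies on associativity, which $\oplus$ lacks when order is observed. Guided search [6], fair conjunction [7] and best-first enumeration [8] change the order on purpose. The pointed disjunctions in the semantics of Pfingsten and Hemann [9] are the same device as our toggles. Toggle trees are also instances of rotor-routing, which has been studied on fixed trees [10] and used in self-adjusting networks [11].

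The upper bounds combine several known ideas. Lemma 3.2 adapts the analysis of skew heaps [12]. Buffers refilled on demand come from lazy funnels [13]. Chan and Pătraşcu [14] packed short names into words to obtain a factor $\sqrt{\log n}$ for counting inversions. Zones are maintained by partial rebuilding [15].

The lower bound uses the epochs of Fredman and Saks [17] and the classification of probes by age due to Pătraşcu and Demaine [18]. Clifford and Jalsenius [19] applied the latter to online problems in which, as here, the user does not choose the queries. Cell sampling is due to Panigrahy, Talwar and Wieder [20], and Larsen [21] combined it with epochs. Our proof samples many epochs at once and hides the probed cells in those samples. Hiding a small set in a random one is familiar from proofs of the sunflower lemma [22].

## 7 Discussion and Future Work

The results divide the scheduling cost observed in [1] into two parts. The polynomial part belongs to the implementation, and the simple scheduler of Corollary 3.3 already removes it. A small but unbounded part belongs to the order itself. The buffered schedulers establish the asymptotics; we have not implemented them and make no claim about their practical speed.

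The lower bound depends on Definition 2.1. It does not apply to a compiler that inspects the goal, or to an implementation that runs tasks out of order and reproduces only the final answers. The hard goals are also not in the disjunctive normal form of [1].

All results concern the reference semantics, which interleaves at every step. Many implementations interleave only at relation calls [9], and their orders would need a separate treatment. Our bounds exclude the cost of unification. They are expressed in terms of $d$ and do not estimate $d$ itself.

On the word RAM a gap of $\sqrt{\log\log d}$ remains. It comes from one operation, rearranging the symbols of $2^h$ packed words, which is free in the cell-probe model. It is also open whether the upper bounds can be made worst-case per step or purely functional.

## A Proofs

### Proof of Lemma 3.1

Every node $v$ of the state, including every $\otimes$-node, stores a pointer $\mathit{ctx}(v)$ to its nearest proper $\otimes$-ancestor, if there is one. Every $\otimes$-node $c$ whose child is a task or an $\oplus$-node stores a pointer $\mathit{top}(c)$ to that child.

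The scheduler performs Walk and outputs the handle at the resulting leaf $x$. It then acts on the reply.

- $\mathsf{next}(p)$: store $p$ at $x$.
- $\mathsf{and}(p)$: store $p$ at $x$, create a $\otimes$-node $c$ with $\mathit{ctx}(c)=\mathit{ctx}(x)$, and set $\mathit{ctx}(x)=c$.
- $\mathsf{or}(p_1,p_2)$: perform Graft$(x)$, store $p_1$ at the new leaf and $p_2$ at $x$. Both new nodes get context $\mathit{ctx}(x)$.
- $\mathsf{fail}$, or $\mathsf{succ}$ when $x$ has no context: perform Delete. If $x$ is the only leaf, the run ends.
- $\mathsf{succ}(p)$ with $\mathit{ctx}(x)=c$: let $v=\mathit{top}(c)$, which is defined because no $\otimes$-node lies between $c$ and $x$. If $v=x$, store $p$ at $x$ and set $\mathit{ctx}(x)=\mathit{ctx}(c)$. Otherwise perform Graft$(v)$, store $p$ at the new leaf, give both new nodes context $\mathit{ctx}(c)$, and perform Delete.

These actions agree with the rules of Section 2. Every old $\oplus$-node above $x$ that survives the step swaps its operands, and Walk records this. If $x$ terminates without being replaced, its nearest $\oplus$-ancestor is replaced by its other operand. An answer passes through $\oplus$-nodes and stops at the nearest $\otimes$-node, where the two cases of $\mathsf{succ}$ are the fourth and the sixth rule. A $\otimes$-node is created only directly above a leaf and removed only with its whole subtree, so no other context changes.

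Finally, a toggle-tree node with context $c$ is the child of $c$ exactly when it is the root of the toggle tree or its parent there has a different context. We apply this test to the $O(1)$ nodes that are new or have a new parent or context, and update $\mathit{top}$ when it succeeds. ∎

### Proof of Lemma 3.2 and Corollary 3.3

Let $z(v)$ be the number of leaves in the subtree of $v$. For an inner node $v$ whose toggle points to $v'$, put $\varphi(v)=z(v')/z(v)$. Let $\Phi=\sum_v\varphi(v)$. Then $\Phi\ge0$, and initially $\Phi\le n_0$.

A visit to $v$ replaces $\varphi=\varphi(v)$ by $1-\varphi$. One plus the change of $\Phi$ is therefore $2(1-\varphi)\le2\ln(1/\varphi)$. Along a walk these bounds telescope to at most $2\ln n$.

Adding or removing a leaf changes $\varphi(v)$ at an ancestor $v$ by at most $1/z$, where $z$ is the larger of the old and new values of $z(v)$. These values are distinct along a path, so the changes sum to at most $1+\ln n$. The inner node that is created or removed contributes at most 1. Hence a step has amortized cost $O(\log n)$.

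The corollary follows from Lemma 3.1, with $n_0=1$. ∎

### Proof of Lemma 4.1

Cut the gated tree into *pieces* whose roots are the nodes at depths divisible by $h$. A piece has fewer than $2^h$ nodes and at most $2^h$ child pieces. Its toggles and gates fit in $O(1)$ words.

Name the edges by symbols of $k+3$ bits, and put $T=2^hK$. Each piece has a *buffer* of at most $4T$ symbols, stored in a packed circular array. Moving $j$ symbols at either end costs $O(1+j/K)$.

**Invariant.** For a piece $P$, imagine tokens $0,1,2,\dots$ sent from the root of $P$ in the true current configuration. Call them the *future tokens* of $P$. If $P^-$ is the parent piece, then those future tokens of $P^-$ that reach $P$ continue as the future tokens of $P$, in order.

The analysis assigns a number $b(P)$ to each piece. Let $a(P)$ be the number of the first $b(P^-)$ future tokens of $P^-$ that reach $P$, with $a(P)=0$ for the top piece. We maintain three conditions:

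- $a(P)\le b(P)\le4T$;
- the buffer of $P$ lists the exits of its future tokens $a(P),\dots,b(P)-1$;
- the stored toggles of $P$ are those it would have after its first $b(P)$ future tokens.

Initially every $b(P)$ is 0. Since toggles alternate, $a(P)\le\lceil b(P^-)/2\rceil\le2T$.

**Refilling.** A piece $P$ is refilled only when its buffer has fewer than $T$ symbols, so that $b(P)<3T$. Simulate $T$ more tokens on its stored toggles. Each child piece receives at most $T/2$ of them. Recursively refill each child whose buffer is too short to supply their exits. Then append the $T$ exits in order, taking them from the fronts of the children's buffers where needed. The invariant holds with $b(P)$ increased by $T$.

**Flushing.** To flush $P$, undo its last $b(P)-a(P)$ simulated tokens in reverse order. This number is the length of the buffer. The route of the last token is found by starting at the root of $P$ and going against the stored toggles. If the token entered a child piece, return its symbol to the front of that child's buffer; otherwise discard it. The invariant then holds with $b(P)=a(P)$.

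Apart from recursive calls, a refill or a flush moves $O(T)$ symbols among at most $2^h+1$ buffers. It therefore takes $O(2^h)$ probes.

For $h=1$, a refill is a perfect shuffle of two sequences of $K$ symbols. Each sequence comes from a buffer or repeats one edge name. A flush is the inverse operation on $O(K)$ symbols. Both take constant time on a word RAM, using tables indexed by at most $\frac12\log m$ bits. The tables are built once per phase in time $O(m)$.

**Route.** Suppose $v$ is not the root of its piece. The edge into $v$ is closed, so no future token of this piece reaches $v$. The stored toggles at and below $v$ in the piece are therefore the true ones, and we route the token through them at cost $O(1)$. Either it exits, or it reaches a child piece $P$, for which $a(P)=0$. If instead $v$ is the root of a piece $P$, then $a(P)=0$ as well.

Refill $P$ if its buffer is empty, then remove and return its first symbol. This is correct because the real token is future token 0 of $P$. By induction along its route, $b\ge1$ at every piece whose root it visits. Decreasing these values of $b$ by one restores the invariant, with no further change to stored data.

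**Gate.** Let $P_0$ be the piece containing the tail of $e$, and let $P_1,P_2,\dots$ be its ancestors. Take the least $J$ with $2^{Jh}>4T$, so that $J=O(\log 2K)$. Flush $P_J,\dots,P_0$ in this order, starting from the top piece if there are fewer ancestors.

The true toggles on the path point away from it. Hence at most $\lfloor x/2^h\rfloor$ of the first $x$ future tokens of $P_{j+1}$ reach $P_j$. After the flushes, $b(P_0)\le4T/2^{Jh}<1$. If we started from the top piece, all the flushed pieces have $b=0$. In either case $b(P_0)=0$.

A future token of $P_{j+1}$ numbered below $b(P_{j+1})$ that reaches $P_j$ is numbered below $a(P_j)\le b(P_j)$ there. So no simulated token of any ancestor reaches $P_0$. Also, $a=0$ for the children of $P_0$, whatever its gates are. Changing the gate therefore preserves the invariant.

**Total cost.** For the final readout, flush all pieces from the top down, which makes every $b$ zero.

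The value $b(P)$ stays in $[0,4T]$. It rises by $T$ in a refill, falls by at most $4T$ in a flush, and falls by 1 when a real token visits the root of $P$. So $P$ is refilled at most

$$\frac{\text{number of real tokens at the root of }P}{T}+4\,(\text{number of flushes of }P+1)$$

times. Real tokens make at most $\rho+\Lambda/h$ visits to roots of pieces, and there are $O(\chi J+M)$ flushes. Multiplying by the cost $O(2^h)$ of a refill or flush gives the bound. ∎

### Proof of Lemma 4.2

We have $\theta_{i+1}\ge4\theta_i$ for all $i$. When a zone of level $i$ is created, the subtree at its root has fewer than $\theta_{i+1}$ nodes. This subtree gains at most two nodes per walk through the zone, and none in other steps. So its size is always below $3\theta_{i+1}<\theta_{i+2}$.

**(1)** Rebuilding at an expired zone of level $i$ produces levels at most $i+1$, and the parent of the zone has level at least $i+1$. Thus rebuilding preserves monotonicity. So do Graft and Delete, and neither of them merges or splits zones.

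The numbers $\log\theta_i$ grow geometrically until $B_i=2^k$, and after that they grow by $k$ each time. The tree has at most $3m$ nodes, so there are $O(\log k+(\log m)/k)=O(f)$ levels.

**(2)** Charge a rebuild at an expired zone of level $i$ to the $\theta_{i+1}$ walks that the zone counted. This is $O(1)$ nodes per walk, and a walk meets at most one zone of each level. The initial rebuild adds $m$.

**(3)** Call a node *terminal* if it has no child of its own level. Terminal nodes of equal level have disjoint subtrees, and a zone has fewer fast nodes than terminal ones. When a zone $Z$ of level $i\geq1$ is created, each of its terminal nodes has a subtree of at least $\theta_i$ nodes. So $Z$ starts with fewer than $B_i$ fast nodes.

Graft and Delete never make a node fast. Hence $Z$ gains fast nodes only when a zone of level $i-1$ directly below it expires. The rebuilt subtree has fewer than $3\theta_i$ nodes, so it contains at most two terminal nodes and one fast node of level $i$. Its parent may also become fast. The gain is at most 2.

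The zone $Z$ was created by a rebuild that included its whole subtree. So the expired zone is no older than $Z$ and has always been below it. The $\theta_i$ walks it counted were also counted by $Z$, and by no other zone of level $i-1$. There are thus at most $\theta_{i+1}/\theta_i=B_i$ such events in the life of $Z$.

**(4)** A walk visits fewer than $3\theta_1=O(4^h)=O(f)$ nodes of level 0.

A slow node of positive level has a child of lower level. Let $\Psi$ count the slow nodes of positive level whose toggle points to a child of the same level. A visit to a slow node of positive level that stays on the level decreases $\Psi$ by 1. A visit that goes to a lower level increases $\Psi$ by at most 1, and there are $O(f)$ such visits per walk. Graft and Delete change $\Psi$ by $O(1)$, and rebuilding $N$ nodes changes it by $O(N)$. The claim now follows from (2). ∎

### Proof of Theorem 4.3

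By Lemma 3.1 it suffices to implement the toggle tree. We show that a phase costs $O(mf)$.

Each node stores its parent, children, level and zone. Each zone stores its root and count. Slow nodes store their own toggles.

We also use the theorem of Dietz and Sleator [16]: a list can be maintained under insertions and deletions, with queries for the relative order of two elements, in constant amortized time per operation. Applied to the parenthesis sequence of the tree, it gives ancestor tests in constant time.

**Representation.** For each zone with fast nodes, we keep a gated tree on those nodes. The edge on a given side of a fast node $v$ leads to the highest fast node of the zone on that side, and dangles if there is none. This is well defined, because the lowest common ancestor of two fast nodes of a zone is fast. The edge is open exactly when it leads to an actual child of $v$. By Lemma 4.2(3), the gated tree has at most $3\cdot2^k$ nodes. An array translates its edge names into nodes and sides.

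**Operations.** Walk handles slow nodes directly. At a fast node it calls Route and continues at the actual child indicated by the exit, which is slow. The parent of a zone root is slow, so Walk sees each zone as it enters it and can update the count.

By Lemma 4.2(4), the slow visits and the calls of Route number $O(mf)$. By Lemma 3.2, the tokens visit $\Lambda=O(m\log m)$ nodes.

A Graft between a fast parent and a fast child closes one edge. A Delete that makes two fast nodes of one zone adjacent opens one edge. The walk of the current step has just flipped all toggles on the path through that edge, so the precondition of Gate holds. There are at most $2m$ Gate operations.

Leave aside for now the construction and readout of gated trees, including the term $2^hM$ of Lemma 4.1. The remaining cost is

$$O\Big(mf+\frac{m\log m}{hK}+m\,2^h\log(2K)\Big)=O(mf).$$

**Reconstruction.** Whenever the set of fast nodes of a zone changes, we read out its gated tree and construct a new one by pairwise ancestor tests. We also read it out when the zone is discarded or the phase ends. At level $i$, each such event costs

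$$O(B_i^2+2^hB_i)=O(\theta_i^{3/4}),$$

because $B_i\le\theta_i^{1/4}$ and $2^h\le\theta_i^{1/2}$.

Every event involves a node that becomes fast or stops being fast, where we regard all fast nodes of a rebuilt subtree as replaced. So it suffices to charge $O(\theta_i^{3/4})$ each time a node becomes fast at level $i$.

This happens only in rebuilds. A rebuild of $N$ nodes creates at most $N/\theta_i$ fast nodes of level $i$ inside the subtree. It can make the parent fast at level $i$ only if $N\ge\theta_i$. Its total charge is therefore $O(N\sum_i\theta_i^{-1/4})=O(N)$, and the rebuild itself also costs $O(N)$. By Lemma 4.2(2), these costs sum to $O(mf)$.

Every phase has $m\le2n$. The values of $m$ for the completed phases sum to at most $d$, and the last phase has $m\le2d+1$. Substituting the two choices of $h$ into $f$ proves both claims. ∎

### Proof of Lemma 5.1

No $G_u$ produces an answer, because $\mathtt{wait}$ fails on every numeral. We prove the timing formula by downward induction on the depth $c$, together with the claim that $G_u$ runs for at least $2R^{\ell-c}$ steps. At depth $\ell$ it runs for 12 steps.

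Let $c<\ell$, and first consider $T_u(1,0)$ alone. Each goal $T_u(F,i)$ in it runs for at least $J_c$ steps. As long as none of these goals nor the generator has terminated, the $j$-th step of $T_u(q,i)$ is step $jq+i$ of $T_u(1,0)$. This follows by induction on $q$: a disjunction unfolds at its step 1, and its steps $2j$ and $2j+1$ are the $j$-th steps of its two operands.

In particular, the generator delivers its $j$-th answer at step $8j\cdot F/8=jF$ of $T_u(1,0)$, for $j\le J_c$. For $j<J_c$, the $j$-th step of $G_{ui}$ is step $jF+i$.

The goal $G_u$ spends $4r$ steps on its binders and conjunction. The $j$-th delay lasts

$$\delta_j=4\big(r+x(u,j)-x(u,j-1)\big)<8r$$

steps, and these alternate with steps of $T_u(1,0)$. So it ends before step $jF+8r$ of $T_u(1,0)$. For $8r\le i\le F$, step $jF+i$ of $T_u(1,0)$ is therefore the step of $G_u$ numbered

$$4r+jF+i+\delta_1+\dots+\delta_j=jR+4r+4x(u,j)+i.$$

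For $i\in A$ this lies in $[jR,(j+1)R)$. For $j=J_c-1$ and $i=F$ it is at least $J_cR=2R^{\ell-c}$, which completes the induction.

Apart from its child sites, a site of depth $c<\ell$ makes $O(R)$ unfolding steps. It makes $O(rJ_c)$ further steps in its generator, its delays and its $O(r)$ other calls of $\mathtt{wait}$. There are at most $R^c$ sites of depth $c$, and $\ell r\le R$. Summing over all depths gives $O(R^\ell)$ steps. The same sum bounds the size of $G$. ∎

### Proof of Lemma 5.2

We write $\mathbf H$ for entropy. We repeatedly use the bound $\mathbf H(C)\le1+3w\,\mathbb E|C|$ for a random set $C$ of cells given with their contents. It follows by listing the addresses and contents, with a continuation bit for each. It remains true if each cell also carries an index below $\ell$.

**Dependence on offsets.** By Lemma 5.1 and induction on $c$, for $1\le j<2R^{\ell-c}$ a site of depth $c$ makes its $j$-th step during the steps $[jR^c,(j+1)R^c)$ of the run. For such a site $u$, say that $x(u,j)$ is *released* at step $jR^{c+1}$.

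The evaluator's reply is determined by the label that the scheduler outputs, with one exception. For the $j$-th delay of $u$, the reply also depends on $x(u,j-1)$ and $x(u,j)$. That delay does not run before $x(u,j)$ is released. So the interaction and the scheduler's memory before any step $\tau\le 2R^\ell$ are determined by the offsets released before $\tau$.

**A random interval.** Let $\Gamma$ be the set of digits $a\in[0,R)$ such that $a-4r-4x\in A$ for all $x\in\{0,\dots,r-1\}$. All these digits are positive. The set contains all of $[16r,F)$ except at most $7r$ values, so $|\Gamma|\ge R-27r$. Put $D=|A|\ge|\Gamma|$ and $N=D^s$. Then

$$(|\Gamma|/R)^\ell\ge1-\tfrac{27}{64}>\tfrac12,\qquad N\ge R^s/2.$$

Choose $a_s,\dots,a_{\ell-1}$ uniformly from $\Gamma$, independently of each other and of the offsets. For $s\le c\le\ell$, let $I_c$ be the set of steps in $[R^\ell,2R^\ell)$ whose digits at positions $c,\dots,\ell-1$ are $a_c,\dots,a_{\ell-1}$. This block has length $R^c$, and it is uniform over at least half of the aligned blocks of that length.

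Put $m=s+\gamma$. For $s\le c\le m$, *epoch* $c$ is the part of $I_{c+1}$ that precedes $I_c$. Let $P_c$ be the set of cells probed in $I_s$ whose last probe before $I_s$ was in epoch $c$. Cells of an epoch are always taken with their contents at the end of that epoch.

The first probe in $I_s$ to a cell of $P_c$ has age $c$. Hence

$$\mathbb E|P_c|\le2\mu_cR^s\le4\mu_cN.\tag{1}$$

Let $\kappa=\sum_{c=s+1}^m\mathbb E|P_c|$. If $\kappa>N/32$, then (1) proves the lemma. So assume $\kappa\le N/32$.

For a site $u$ of depth $c\in[s,m]$, let $X_c(u)$ be its offset released at the first step of $I_{c+1}$. The site makes exactly one step in $I_c$. Since $a_c\in\Gamma$, Lemma 5.1 shows that this is a step of its child

$$u^+=u\cdot\big(a_c-4r-4X_c(u)\big).$$

Let $Y_{m+1}(u)$ be the empty sequence, and put $Y_c(u)=(X_c(u),Y_{c+1}(u^+))$. Thus $Y_c(u)$ has $(m+1-c)\beta$ bits. Write $X_c$ and $Y_c$ for the families over all sites of depth $c$.

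Let $W$ consist of the digits $a_c$ with $c>m$, all offsets released before $I_{m+1}$, and all offsets of sites of depth less than $s$. Put $U=(W,a_s,\dots,a_m)$.

For $s<c\le m$, form $Z_c$ by including each cell probed in epoch $c$ independently with probability $p=R^{-3}$. Put

$$S_c=Z_c\cup P_c,\qquad S=(S_{s+1},\dots,S_m).$$

The set $S_c$ does not record which of its cells came from $P_c$.

**Step 1: $(U,S,P_s)$ determines $Y_s$.** Simulate the scheduler throughout $I_s$. When it probes a cell for the first time, look for that cell in $P_s,S_{s+1},\dots,S_m$, in this order. If it is absent, use its contents at the start of $I_{m+1}$, which $W$ determines.

This gives the right contents. If the last earlier probe was in epoch $c$, the cell belongs to $P_c$ and to no set of a more recent epoch. If the cell was probed in none of the epochs, it belongs to none of the sets.

The replies can be simulated too. The offsets of sites of depth less than $s$ are part of $W$. No delay of a deeper site runs in $I_s$: all the digits $a_s,\dots,a_{\ell-1}$ lie in $\Gamma$, so a step that reaches depth $s$ continues to depth $\ell$.

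Each site $u$ of depth $s$ makes one step in $I_s$. The label output at that step names a site of depth $\ell$ extending $u$. Its letters, together with the digits $a_c$, give $Y_s(u)$.

**Step 2: the samples say little about $Y_{s+1}$.** For $s<c\le m+1$, let $V_c=(W,a_c,\dots,a_m,Z_c,\dots,Z_m)$ and

$$\Delta_c=D^c(m+1-c)\beta-\mathbf H(Y_c\mid V_c).$$

Then $\Delta_{m+1}=0$. We claim that for $s<c\le m$,

$$\Delta_c\le\Delta_{c+1}/|\Gamma|+\mathbf H(Z_c).\tag{2}$$

The pair $(Y_{c+1},V_{c+1})$ is determined by the digits above position $c$, the offsets released before $I_{c+1}$, the offsets at depths less than $s$, and the sampling coins. So $(a_c,X_c)$ is uniform and independent of this pair.

Order the sites $v$ of depth $c+1$, and set

$$\varepsilon_v=(m-c)\beta-\mathbf H\big(Y_{c+1}(v)\mid V_{c+1},(Y_{c+1}(v'))_{v'<v}\big).$$

These numbers are nonnegative and sum to $\Delta_{c+1}$. For any fixed set $Q$ of sites, the chain rule gives

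$$\mathbf H\big((Y_{c+1}(v))_{v\in Q}\mid V_{c+1}\big)\ge|Q|(m-c)\beta-\sum_{v\in Q}\varepsilon_v.$$

Apply this to $Q=\{u^+:u\in A^c\}$, which is determined by $(a_c,X_c)$. Given $X_c$, a site $v$ belongs to $Q$ for at most one value of $a_c$. So it belongs to $Q$ with probability at most $1/|\Gamma|$. Therefore

$$\mathbf H(Y_c\mid V_{c+1},a_c)\ge D^c\beta+D^c(m-c)\beta-\Delta_{c+1}/|\Gamma|.$$

Conditioning also on $Z_c$ loses at most $\mathbf H(Z_c)$, which proves (2).

Epoch $c$ contains at most $2\mu R^{c+1}\le2wR^{c+1}$ probes in expectation. Hence $\mathbf H(Z_c)\le1+6pw^2R^{c+1}$. For large $\ell$ we have $12\gamma w^2\le R$. Unfolding (2) gives

$$\Delta_{s+1}\le\sum_{c=s+1}^m\frac{1+6pw^2R^{c+1}}{|\Gamma|^{c-s-1}}\le2+12\gamma w^2R^{s-1}\le4N.$$

From now on write $Y=Y_{s+1}$, $X=X_s$ and $\lambda=\gamma\beta$. The digit $a_s$ is independent of $(Y,V_{s+1})$. The tuple $S$ is determined by the sets $Z_c$ and by $(P_{s+1},\dots,P_m)$, and the latter has entropy at most $1+3w\kappa$. So

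$$\mathbf H(Y\mid U,S)\ge D^{s+1}\lambda-4N-1-3w\kappa\ge D^{s+1}\lambda-wN.\tag{3}$$

**Step 3: the samples say little about $X$.** Let $U'$ consist of $U$ and all offsets released before $I_{s+1}$. It determines $Y$, and it determines the cells probed in epochs $s+1,\dots,m$ with their contents. The family $X$ is uniform and independent of $U'$.

Let $\omega$ denote all offsets and digits. Given $\omega$, the law $\nu$ of $(Z_{s+1},\dots,Z_m)$ depends only on $U'$. The law of $S$ given $\omega$ is $\nu$ conditioned on including the cells of $P_{s+1},\dots,P_m$. Its Kullback–Leibler divergence from $\nu$ is exactly $\sum_{c=s+1}^m|P_c|\log(1/p)$.

Conditional mutual information given $U'$ is at most the expected divergence from any reference law that depends only on $U'$. Thus

$$\mathbf I(X;S\mid U')\le\mathbf I(\omega;S\mid U')\le\kappa\log(1/p).$$

For large $\ell$, $\log(1/p)=3\log R\le4\beta$. Since $\kappa\le N/32$,

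$$\mathbf H(X\mid U,Y,S)\ge\mathbf H(X\mid U',S)\ge\tfrac78N\beta.\tag{4}$$

**Step 4: $P_s$ is large.** Fix a value of $(U,Y,S)$ and a site $u$ of depth $s$. Call a value of $X(u)$ *heavy* if its conditional probability exceeds $r^{-1/2}$. Let $\eta_u$ be the total conditional probability of the heavy values.

There are at most $\sqrt r$ heavy values, so the conditional law of $X(u)$ has entropy at most $1+\beta-\eta_u\beta/2$. By (4) and subadditivity,

$$\sum_u\mathbb E\,\eta_u\le\frac N4+\frac{2N}{\beta}\le\frac N2.$$

Let $M=\sqrt r/2$, which is at least $w$ for large $\ell$. Given $(U,Y,S)$, draw $M$ independent copies of $P_s$ from its conditional law. Each copy has the same joint law with $(U,Y,S)$ as $P_s$ has. So the decoder of Step 1, applied to $U$, $S$ and that copy, returns a family $X'$ together with the correct values of $Y$ at the $N$ children selected by $X'$. Given $(U,Y,S)$, these $M$ families are independent and each has the conditional law of $X$.

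Fix a site $u$ and one copy. With conditional probability at least

$$(1-\eta_u)(1-Mr^{-1/2})=(1-\eta_u)/2,$$

its value $X'(u)$ is not heavy and differs from the values of all other copies. Different values select different children of $u$. The copies therefore reveal $Y$ at no fewer than $MN/4$ sites in expectation, and the set of these sites is itself determined by $U$, $S$ and the copies.

Each remaining site accounts for at most $\lambda$ bits, so

$$\mathbf H(Y\mid U,S)\le M\,\mathbf H(P_s)+\lambda\big(D^{s+1}-MN/4\big).$$

Comparing this with (3) gives $\mathbf H(P_s)\ge\lambda N/4-N$. By (1), $\mathbf H(P_s)\le1+12w\mu_sN$. Hence $12w\mu_s\ge\lambda/4-2\ge\lambda/8$ for large $\ell$, that is,

$$\frac{w}{\gamma\beta}\,\mu_s\ge\frac1{96}>\frac1{128}.\qquad∎$$

### Proof of Theorem 5.3

Take $d=R^\ell$ and the random goal $G$. Lemma 5.1 gives its size and its number of steps. We have $\log d=\Theta(\ell\log\ell)$, and so $\ell=\Theta(\log d/\log\log d)$.

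By fixing its random choices, we may assume that the scheduler is deterministic. Enlarging $w$ by a constant factor only helps it, so we may assume that a label fits in a word. A scheduler for serial numbers yields a scheduler for labels with $O(1)$ extra probes per step: it numbers the incoming labels and keeps them in a table. It thus suffices to prove $\mu=\Omega(\sqrt\ell)$ when handles are labels.

If $\mu>w$, we are done. Otherwise, sum the inequality of Lemma 5.2 over $0\le s<\ell-\gamma$. A probe has at most one age, so $\sum_c\mu_c\le\mu$. Therefore

$$\Big(\frac{w}{\gamma\beta}+\gamma\Big)\mu\ \ge\ \frac{\ell-\gamma}{128}.$$

Both $w/(\gamma\beta)$ and $\gamma$ are $\Theta(\sqrt\ell)$. Hence $\mu=\Omega(\sqrt\ell)=\Omega\big(\sqrt{\log d/\log\log d}\,\big)$. ∎
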